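# Bernstein–von Mises with dimension proportional to sample size: exact coverage and optimal length in exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ observations from a $p$-parameter exponential family whose standardized one-dimensional marginals satisfy Bernstein's moment condition with constant $B$. We assume that $pB^2\le c_0n$, where $c_0$ is a small absolute constant, and construct a prior, depending on $n$ and possibly improper, with the following properties as $n/B^2\to\infty$. (i) Credible ellipsoids of any nonrandom shape for the natural parameter, centered at the posterior mean, have asymptotically exact coverage. (ii) Credible bounds for any linear functional of that parameter have coverage error $O(B/\sqrt n)$. (iii) The resulting intervals have asymptotically minimax length. The sharp efficiency bound is the posterior variance, which can exceed the information bound by a fixed factor. The results are uniform in the parameter, away from any artificially imposed boundary. They apply to all log-concave families and all Gaussian graphical models with $p/n$ below an absolute constant.

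*Keywords and phrases:* high dimensional inference, exponential family, matching prior, squared error loss, linear functional, minimax bound.

Johnstone [11] separated three senses in which posterior and sampling probabilities may agree as the dimension grows: for the whole parameter vector, for squared error loss, and for linear functionals. His likelihood is Gaussian. A flat prior would therefore give exact agreement, and each failure that he exhibits is caused by shrinkage.

With a non-Gaussian likelihood it is not clear that any prior can take the place of the flat one. The general Gaussian approximation to the posterior requires $p^2/n\to0$ [12]. Beyond that range, both the flat prior and Jeffreys' prior can give intervals whose coverage tends to zero. When $p/n$ stays away from zero there is a further difficulty: the inverse Fisher information may be unattainable, so even the correct variance has to be identified.

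We show that, under the moment condition and dimension bound above, one prior restores agreement for every quadratic loss (Theorem 8) and every linear functional (Theorem 9). We also show that its posterior variance is the exact minimax variance (Theorem 10). Agreement for the whole vector does not hold in general, and can fail already for a cubic statistic.

A formal calculation suggests the prior. Suppose that the sample mean $\bar Y$ has a smooth density $e^{n\{\theta\cdot y-A(\theta)\}}h(y)$, and that some prior makes its marginal density constant. The posterior mean and covariance are then
$$\hat\theta=-n^{-1}\nabla\log h(\bar Y),\qquad \operatorname{Cov}(\theta\mid\bar Y)=-n^{-2}\nabla^2\log h(\bar Y).$$
Integration by parts gives, at every $\theta$ and in every dimension,
$$E_\theta\hat\theta=\theta,\qquad \operatorname{Cov}_\theta\hat\theta=E_\theta\operatorname{Cov}(\theta\mid\bar Y).$$
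Such a prior need not exist, and discrete data have no smooth $h$. We construct substitutes for both, with exponentially small errors. They are defined by oscillatory integrals, and the main technical step is to prove that these do not vanish when $p$ is proportional to $n$.

## 1. Growing exponential family model

Let $\Theta$ be an open convex subset of the natural parameter space of a $p$-dimensional exponential family. Write $\mu_\theta=\nabla A(\theta)$ and $I_\theta=\nabla^2A(\theta)$, assumed nonsingular. The family may change with $n$, and may be discrete. We assume, for some $B\ge1$:

**(D)** Data: $Y_1,\dots,Y_n$ are i.i.d. with density $e^{\theta\cdot y-A(\theta)}$ relative to a $\sigma$-finite measure on $\mathbb R^p$.

**(B)** Moments: for all $\theta\in\Theta$, unit vectors $u$ and integers $m\ge3$,
$$E_\theta|u\cdot I_\theta^{-1/2}(Y_1-\mu_\theta)|^m\le\tfrac12m!\,B^{m-2}.$$

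Fix a sufficiently small absolute constant $\varepsilon$, and put $r=10^{-6}\varepsilon/B$ and $N=nr^2$. Our standing assumption on the dimension is
$$p\le\varepsilon N,\tag{1}$$
that is, $pB^2\le c_0n$ with $c_0=10^{-12}\varepsilon^3$. In particular $N\ge1/\varepsilon$.

For $z\in\mathbb C^p$, write $z^2=z\cdot z=\sum z_j^2$, and let $|z|$ be the Euclidean norm. The notation $\|h\|_\rho$ means the supremum of $|h|$ on the complex ball $|z|<\rho$, where $h$ is understood to be holomorphic. We call $h$ *real* if it is real at real arguments.

Given $\theta\in\Theta$, use local coordinates for a variable parameter $\vartheta$ and for the data:
$$z=r^{-1}I_\theta^{1/2}(\vartheta-\theta),\qquad X=r^{-1}I_\theta^{-1/2}(\bar Y-\mu_\theta).$$
The log-likelihood ratio is $N\{z\cdot X-k(z)\}$, where
$$k(z)=r^{-2}\{A(\vartheta)-A(\theta)-\mu_\theta\cdot(\vartheta-\theta)\}=z^2/2+f(z).$$
This defines $f=f_\theta$, and $E_\theta e^{Nz\cdot X}=e^{Nk(z)}$.

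Let $\chi$ be the moment generating function of $I_\theta^{-1/2}(Y_1-\mu_\theta)$. For complex $|w|\le1/(4B)$, summing (B) gives $|\chi(w)-1-w^2/2|\le8B|w|^3$. Hence $|\log\chi(w)-w^2/2|\le10B|w|^3$, and so
$$\|f_\theta\|_{40}\le\varepsilon\qquad\text{for all }\theta\in\Theta.\tag{2}$$

Let $G\sim N_p(0,I/N)$. Let $\xi,\xi'$ be independent copies of $G$ conditioned to lie in the real unit ball $\mathcal B$. Our prior has the following Lebesgue density on $\Theta$.

**(P)** Prior:
$$\pi_n(\theta)=\det I_\theta\cdot E_\xi\left[\frac1{E_{\xi'}\exp\{Nf_\theta(i\xi+i\xi')\}}\right].$$

Section 2 shows that this is well defined and positive. It is unchanged by a rotation of the local coordinates. Posterior quantities may be defined arbitrarily when they do not exist, an event that will have exponentially small probability.

Let $\Theta_j$ be the set of $\theta$ for which the ellipsoid $\{\vartheta:|z|\le j\}$ lies in $\Theta$. If $\Theta$ is the whole interior of the natural parameter space, then $\Theta_2=\Theta_3=\Theta$ by (2).

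**Remarks.** 1. Condition (B) holds on the whole parameter space, with an absolute $B$, whenever the base measure is log-concave, by Borell's moment inequality. The same is true of the Gaussian graphical model on any graph, by hypercontractivity of Gaussian quadratic forms. There $p$ is the number of free entries of the precision matrix, and no condition on degrees or eigenvalues is needed. Independent Bernoulli or Poisson coordinates, with natural parameters in a fixed bounded interval, satisfy (B) with $B$ free of $p$.

2. Below, $c$ and $C$ are positive absolute constants that do not depend on $\varepsilon$. We write $\doteq$ for equality up to $O(e^{-cN})$. Factors $N^C$, $C^p$ and $e^{C\varepsilon N}$ are absorbed into such errors by decreasing $c$. So, for fixed $\rho$, is the volume factor
$$(N/2\pi)^{p/2}\operatorname{vol}\{|u|\le\rho\}\le(N/p)^{p/2}e^{p\rho^2/2}.\tag{3}$$
This is done finitely many times, so one choice of $\varepsilon$ serves throughout. Note also that $P(|G|>1/8)\doteq0$.

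3. Limits are taken along arbitrary sequences of families, parameters and functionals satisfying the stated assumptions, with $N\to\infty$. The conclusions are therefore uniform in all of these.

## 2. Gaussian averages with a complex exponent

Let $\phi(z)=(N/2\pi)^{p/2}e^{-Nz^2/2}$. We start with a change of contour and an inversion formula.

**Lemma 1.** *Suppose that $p/N$ is sufficiently small.*

*(a) If $\Gamma:\mathcal B\to\mathbb C^p$ is smooth, with $|\Gamma(u)-u|\le1/4$ and $\|D\Gamma-I\|_{\rm op}\le1$, then*
$$\Big|\int_{\mathcal B}(\Psi\phi)(\Gamma(u))\det D\Gamma(u)\,du-\int_{\mathcal B}\Psi\phi\,du\Big|\le\|\Psi\|_2\,e^{-N/5}.$$

*(b) $|E\Psi(\xi+i\xi')-\Psi(0)|\le\|\Psi\|_2\,e^{-cN}$.*

*Proof.* (a) The form $\Psi\phi\,dz_1\wedge\dots\wedge dz_p$ is closed. Apply Stokes' theorem to the homotopy $\Gamma_s(u)=u+s\{\Gamma(u)-u\}$. The difference in question becomes an integral over $[0,1]\times\partial\mathcal B$. On that set $\operatorname{Re}\Gamma_s(u)^2\ge7/16$, and the Jacobian is at most $2^p$ by Hadamard's inequality. The sphere has area $p\operatorname{vol}\mathcal B$. Since $7/32>1/5$, (3) gives the bound.

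(b) The law of $G+iG'$, with $G'$ an independent copy of $G$, conditioned on $|G+iG'|\le1$, is invariant under multiplication by $e^{it}$. It therefore averages $\Psi$ to $\Psi(0)$. Its variation distance from the law of $\xi+i\xi'$ is exponentially small. □

The next result is the basis of the construction. Its constant does not depend on the dimension, although the phase $N\operatorname{Im}h$ may be of order $N$.

**Proposition 2.** *There is an absolute $\varepsilon_0>0$ such that, if $p\le\varepsilon_0N$ and $\|h\|_4\le\varepsilon_0$, then $Ee^{Nh(\xi)}\ne0$.*

*Proof.* We remove $h$ by successive changes of variable.

*One step.* Suppose that $\|h\|_\rho\le\eta$, where $2\le\rho-3\delta<\rho\le4$ and $12\eta/\delta^3\le1/2$. Let $P$ be the Taylor polynomial of $h$ of degree $\lfloor\sqrt N\rfloor$. The homogeneous term of degree $m$ is bounded by $\eta(|z|/\rho)^m$. Therefore
$$\|h-P\|_{\rho-\delta}\le\frac{4\eta}\delta e^{-\delta\sqrt N/4},\qquad |P(z)|\le\frac{4\eta}\delta e^{\sqrt N(|z|-\rho+\delta)_+}\quad(z\in\mathbb C^p).$$
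Cauchy's estimate then gives $|\nabla P(z)|\le4\eta\delta^{-2}e^{\sqrt N(|z|-\rho+2\delta)_+}$.

Put $w_s=sz+\sqrt{1-s^2}\,G$, and define
$$v(z)=\int_0^1E\nabla P(w_s)\,ds,\qquad\gamma=EP(G).$$
Differentiating $EP(w_s)$ in $s$ and integrating by parts in $G$, we obtain
$$z\cdot v-N^{-1}\operatorname{div}v=P-\gamma.\tag{4}$$
If $|z|\le\rho-2\delta$, then $E|w_s|^2\le(\rho-2\delta)^2$. By Gaussian concentration,
$$Ee^{\sqrt N(|w_s|-\rho+2\delta)_+}\le1+e^{1/2}<3.$$
It follows that $\|v\|_{\rho-2\delta}\le12\eta/\delta^2$, and that $\|Dv\|_{\rm op}\le12\eta/\delta^3$ on $|z|<\rho-3\delta$. Similarly $|\gamma|\le12\eta/\delta$.

By (4), on the last ball,
$$(e^{Nh}\phi)(z+v)\det(I+Dv)=e^{N\gamma}(e^{Nh^+}\phi)(z),$$
where
$$h^+=\{h(z+v)-h(z)\}+(h-P)-v^2/2+N^{-1}\operatorname{tr}\{\log(I+Dv)-Dv\}.$$
The last term has modulus at most $(p/N)\|Dv\|_{\rm op}^2$. Hence
$$\|h^+\|_{\rho-3\delta}\le228\,\eta^2\delta^{-6}+4\eta\delta^{-1}e^{-\delta\sqrt N/4}.\tag{5}$$

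*Iteration.* Start from $h_0=h$, and take
$$\rho_j=2+2^{1-j},\qquad\delta_j=2^{-j}/3,\qquad\eta_j=\varepsilon_02^{-7j}.$$
Stop at the first $J$ with $2^{7J}\ge N$. For $j<J$ we have $\delta_j\ge N^{-1/7}/3$. If $\varepsilon_0$ is small, so that $N\ge1/\varepsilon_0$ is large, each term in (5) is at most $\eta_j/256$. Thus $\|h_j\|_{\rho_j}\le\eta_j$ for all $j\le J$, and $N\|h_J\|_2\le\varepsilon_0$.

Let $\Gamma=(\mathrm{id}+v_0)\circ\dots\circ(\mathrm{id}+v_{J-1})$. Summing the bounds above shows that $|\Gamma(z)-z|$ and $\|D\Gamma-I\|_{\rm op}$ are at most $C\varepsilon_0$ on $|z|<2$. Also $\sum|\gamma_j|\le C\varepsilon_0$. Consequently
$$\Big|\int_{\mathcal B}(e^{Nh}\phi)(\Gamma)\det D\Gamma\Big|=\Big|e^{N\sum\gamma_j}\int_{\mathcal B}e^{Nh_J}\phi\Big|\ge\tfrac12e^{-C\varepsilon_0N}.$$
By Lemma 1(a), the integral on the left differs from $\int_{\mathcal B}e^{Nh}\phi$ by at most $e^{\varepsilon_0N-N/5}$. This is smaller than the lower bound. □

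For $\|h\|_4\le\varepsilon_0$ we may now write $Ee^{Nh(\xi)}=e^{N\Lambda(h)}$, with
$$\Lambda(h)=\int_0^1\frac{E[h(\xi)e^{\lambda Nh(\xi)}]}{Ee^{\lambda Nh(\xi)}}\,d\lambda.$$
This depends holomorphically on parameters when $h$ does. Apply the Borel–Carathéodory inequality to $\lambda\mapsto\Lambda(\lambda h)$, whose real part is at most $\varepsilon_0$ on $|\lambda|\le\varepsilon_0/\|h\|_4$. It gives $|\Lambda(h)|\le4\|h\|_4$ whenever $\|h\|_4\le\varepsilon_0/2$.

Using this twice, define $g$, $q$ and $S$ by
$$e^{Ng(x)}=Ee^{Nf(x+i\xi)},\qquad e^{Nq(z)}=Ee^{-Ng(z+i\xi)},\qquad S(x)=x^2/2-g(x).\tag{6}$$
Then $\|g\|_{36}\le4\varepsilon$ and $\|q\|_{32}\le16\varepsilon$. Both functions are real, by the formula for $\Lambda$ and the symmetry of $\xi$. In particular
$$\pi_n(\theta)=e^{Nq(0)}\det I_\theta>0.$$
By Cauchy's estimates, the first five derivatives of $f,g,q$ have multilinear operator norm at most $C\varepsilon$ on $|z|\le20$. Lemma 1(b) gives, for complex $|z|\le10$,
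$$Ee^{Ng(z+\xi)}=e^{Nf(z)}\{1+O(e^{-cN})\},\qquad Ee^{Nq(z+\xi)}=e^{-Ng(z)}\{1+O(e^{-cN})\}.\tag{7}$$

For real $h$ with $\|h\|_4\le16\varepsilon$, let $P_h$ be the probability measure on $\mathcal B$ with density proportional to $e^{Nh}\phi$. Lemma 1(a), with $\Gamma(u)=u-t$, shows that
$$Ee^{N\{t\cdot\xi+h(\xi)\}}=e^{Nt^2/2}\{Ee^{Nh(t+\xi)}+O(e^{-cN})\},\qquad t\in\mathbb C^p,\ |t|\le\tfrac14.\tag{8}$$

The negative log density of $P_h$ has Hessian at least $NI/2$ on a convex set. So $P_h$ satisfies the Poincaré and logarithmic Sobolev inequalities with constant $C/N$, and Lipschitz functions have the corresponding Gaussian concentration [1]. We also use the following consequence of the logarithmic Sobolev inequality [3, Theorem 2.1]:
$$E_he^{F-E_hF}\le E_h\exp\{C|\nabla F|^2/N\}.\tag{9}$$

**Lemma 3.** *Let the function $F_0$ and the $\mathbb C^p$-valued map $V$ be real, with $\|F_0\|_4,\|V\|_4\le10$ and $|E_hV|\le N^{-1/2}$. Let $M$ be real and symmetric, with Frobenius norm $\|M\|_F\le1$. Put*
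$$F=\sqrt NF_0+NV\cdot MV,\qquad\delta=N^{-1/2}+\|M\|_{\rm op}.$$
*Then, for complex $|\lambda|\le c/\delta$,*
$$E_he^{\lambda(F-E_hF)}=\exp\{\tfrac12\lambda^2\operatorname{Var}_hF+O(\delta|\lambda|^3)\}.$$

*Proof.* We have $\|F\|_4\le CN\delta$. Proposition 2, applied to $h+\lambda F/N$, shows that the left side has a holomorphic logarithm $K(\lambda)$ on a disc of radius $\rho=c/\delta$.

On $\mathcal B$, $|\nabla F|^2\le CN(1+U^2)$, where $U=\sqrt N|MV|$. The Poincaré inequality, applied to each coordinate of $MV$, gives
$$E_hU^2\le1+CE_h\|M\,DV\|_F^2\le C.$$
Also $U$ is $C\sqrt N\delta$-Lipschitz. By concentration, $E_he^{sU^2}\le e^{Cs}$ for $0\le s\le c/\delta^2$. After reducing $\rho$ by an absolute factor, (9) yields $K(\lambda)\le C\lambda^2$ for real $|\lambda|\le\rho$.

It follows that $\operatorname{Re}K(\lambda)\le K(\operatorname{Re}\lambda)\le C\rho^2$ on the disc. By Borel–Carathéodory, the $m$th Taylor coefficient of $K$ is at most $C\rho^{2-m}$ in modulus. Sum over $m\ge3$ for $|\lambda|\le\rho/2$. □

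## 3. Global form of the posterior and sampling laws

We show that both laws can be replaced by measures of the form $P_h$. Definition (P) uses different coordinates at each point, so we first express the prior in a single system, based at $\theta$.

**Lemma 4.** *If $\vartheta\in\Theta$ has local coordinate $z_*$ with $|z_*|\le5$, then*
$$\pi_n(\vartheta)=\det I_\theta\cdot e^{N\{f(z_*)+q(z_*)\}}\{1+O(e^{-cN})\}.$$

*Proof.* Put $x_*=\nabla k(z_*)$ and $L=\{\nabla^2k(z_*)\}^{-1/2}$. Both $|x_*-z_*|$ and $\|L-I\|_{\rm op}$ are at most $C\varepsilon$. Mark the objects based at $\vartheta$ with a star. After a rotation,
$$k^*(w)=k(z_*+Lw)-k(z_*)-x_*\cdot Lw.$$
Hence, if $z=z_*+Lw$ and $x=x_*+L^{-1}y$,
$$k^*(w)-w\cdot y=k(z)-z\cdot x-\{k(z_*)-z_*\cdot x\}.$$

Write the density of $\xi$ as $c_Ne^{-Nu^2/2}$. For complex $u$,
$$k(x+iu)-(x+iu)\cdot x=f(x+iu)-x^2/2-u^2/2.$$
Thus (6) says that $e^{-NS(x)}$ is the integral of $c_Ne^{N\{k(z)-z\cdot x\}}$ along $z=x+iu$, $u\in\mathcal B$.

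Consider the corresponding formula for $S^*(y)$, with $|y|\le1$. Its contour $w=y+iu$ becomes $z=x+i\Gamma(u)$, where
$$\Gamma(u)=Lu-i\{z_*-x_*+(L-L^{-1})y\}.$$
Lemma 1(a), with $\Psi(u)=e^{Nf(x+iu)}$, gives
$$e^{NS^*(y)}=\det L\cdot e^{N\{S(x)+k(z_*)-z_*\cdot x\}}\{1+O(e^{-cN})\}.\tag{10}$$
The error is relative because $|e^{Ng(x)}|\ge e^{-4\varepsilon N}$.

Next, $e^{Nq^*(0)}=c_N\int_{\mathcal B}e^{NS^*(iu)}du$, and the same expression with the modulus of the integrand is at most $e^{4\varepsilon N}$. So we may substitute (10). When $y=iu$ we have $x=z_*+i\Gamma_1(u)$, with $\Gamma_1(u)=L^{-1}u-i(x_*-z_*)$, and
$$S(x)+k(z_*)-z_*\cdot x=f(z_*)-\Gamma_1(u)^2/2-g(z_*+i\Gamma_1(u)).$$
A second use of Lemma 1(a) gives $e^{Nq^*(0)}\doteq(\det L)^2e^{N\{f(z_*)+q(z_*)\}}$. The right side is at least $e^{-C\varepsilon N}$, and $(\det L)^2\det I_\vartheta=\det I_\theta$. □

For real $|x|\le1$, let $Q_x$ be the law of $x+u$ when $u\sim P_{q(x+\cdot)}$.

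**Proposition 5 (Bayesian).** *Let $\theta\in\Theta_2$, and suppose that $X=x$ with $|x|\le1$. The posterior law of $z$ is proper. It agrees with $Q_x$ up to $O(e^{-cN})$, both in variation distance and in its first two moments. Under $Q_x$, the cumulant tensor of $\sqrt Nz$ of order $j\le4$ is*
$$N^{1-j/2}\nabla^jS(x)+O(e^{-cN}).\tag{11}$$

*Proof.* Divide the prior by $\det I_\theta$. By Lemma 4, the unnormalized posterior density on $|z|\le5$, within $\Theta$, is
$$e^{Nx^2/2}\,e^{-N(z-x)^2/2+Nq(z)}\{1+O(e^{-cN})\}.$$
The ball $|z-x|\le1$ lies in $\Theta$ and has mass at least $\frac14(2\pi/N)^{p/2}e^{-16\varepsilon N}$. The rest of $|z|\le5$ has exponentially smaller mass.

For $|z|>5$ we need to bound the growth of the prior. Let $\vartheta_t=\theta+t(\vartheta-\theta)$ and $s(t)=r^{-1}|I_{\vartheta_t}^{1/2}(\vartheta-\theta)|$. By (2), $\nabla^3f_{\vartheta_t}(0)$ has norm at most one. Therefore
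$$|(1/s)'|\le\tfrac12,\qquad|(\log\det I_{\vartheta_t})'|\le ps,\qquad k(z)=\int_0^1(1-t)s(t)^2dt.$$
Let $t_0$ be the first time at which $(1-t)s(t)\le1$. Before $t_0$ we have $s\le(1-t)s^2$. After $t_0$ we have $1/s\ge(1-t_0)/2$. Hence $\int_0^1s\le k(z)+2$, and
$$\pi_n(\vartheta)/\det I_\theta\le\exp\{p(k(z)+2)+16\varepsilon N\}.$$

Convexity and (2) give $k(z)\ge2|z|$ for $|z|\ge5$. The unnormalized posterior density there is thus at most $e^{-N|z|/2}$. Summing over shells and using (3), we see that this region contributes $O(e^{-cN})$ to the normalized mass and second moment.

Finally, (7) and (8) give, for complex $|t|\le1/4$,
$$\int e^{Nt\cdot z}Q_x(dz)=e^{N\{S(x+t)-S(x)\}}\{1+O(e^{-cN})\}.$$
Take logarithms and apply Cauchy's estimates to obtain (11). □

The measure $P_g$ has density proportional to $e^{-NS}$. It replaces the law of $X$ for holomorphic test functions, even when $X$ is discrete.

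**Proposition 6 (Frequentist).** *For $s\ge1/2$, $P_\theta(|X|>s)\le e^{-cNs}$. Moreover,*
$$\big|E_\theta[\Psi(X)\mid|X|\le1]-E_g\Psi\big|\le\|\Psi\|_4\,e^{-cN}.\tag{12}$$

*Proof.* For a unit vector $u$, (2) and Markov's inequality give
$$P_\theta(u\cdot X>s/2)\le e^{-N(s/8-1/32-\varepsilon)}.$$
A $1/2$-net of the sphere with at most $5^p$ points gives the first claim.

Let $\Delta$ be the difference of the two probability measures in (12), and put $\hat\Delta(t)=\int e^{iNt\cdot x}\Delta(dx)$. For real $|t|\le1/4$, both transforms equal $e^{Nk(it)}$ up to $O(e^{-cN})$, by (7) and (8). So $\hat\Delta(t)\doteq0$ there. Since $|\hat\Delta|\le2$ everywhere,
$$|(\Delta*\phi)(w)|=(N/2\pi)^{p/2}\,\big|E[e^{-iNG\cdot w}\hat\Delta(G)]\big|\le(N/2\pi)^{p/2}e^{-cN}.$$

Take $\|\Psi\|_4=1$ and put $\Psi^\circ(w)=E\Psi(w+i\xi')$. Lemma 1(b) shows that, for $x\in\mathcal B$,
$$\Psi(x)\doteq E\Psi^\circ(x+\xi)\doteq\int_{|w|\le2}\Psi^\circ(w)\phi(w-x)\,dw.$$
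Integrate against $\Delta$ and use (3). □

**Example.** The two laws need not agree as a whole. Take independent exponential coordinates with rates $\lambda_j$, and let $p/n\to\kappa>0$. Here $f_\theta$ does not depend on $\theta$, so $\pi_n\propto\prod\lambda_j^{-2}$. The posterior laws are gamma, with shape $n-1$ and mean $\hat\lambda_j=(n-1)/(n\bar Y_j)$.

Suppose that all true rates equal one. The third moment of $\sqrt n(\lambda_j-\hat\lambda_j)$ is asymptotic to $2/\sqrt n$ under the posterior, and to $-4/\sqrt n$ under sampling. By Lyapunov's theorem,
$$p^{-1/2}\sum_j\{\sqrt n(\lambda_j-\hat\lambda_j)\}^3$$
has posterior limit $N(2\sqrt\kappa,15)$ and sampling limit $N(-4\sqrt\kappa,15)$. Its credible bounds therefore have the wrong coverage. Since the first limit is not symmetric about zero, no Gaussian law centered at the posterior mean approximates the posterior in variation distance.

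## 4. Behavior of quadratic losses

For statistics of degree two, the first two moments do agree. Write
$$H(x)=\nabla^2S(x),\qquad W=\sqrt N\,\nabla S(X).$$
Let $D$ be $\sqrt Nz$, centered at its mean under $Q_x$. Integration by parts on $\mathcal B$ gives
$$E_g[W_j\Psi]=N^{-1/2}E_g\,\partial_j\Psi+O\big(e^{-cN}\sup_{\mathcal B}|\Psi|\big),\tag{13}$$
where the boundary term is bounded using (3).

**Lemma 7.** *Let $|b|\le1$, and let $M$ be symmetric with $\|M\|_F\le1$. Define*
$$F_{\rm B}=b\cdot D+D\cdot MD-\operatorname{tr}MH(x),\qquad F_{\rm F}=b\cdot W+W\cdot MW-\operatorname{tr}MH(X).$$
*There is a real function $v$, with $\|v\|_4\le C(|b|^2+\|M\|_F^2)$, such that*
$$E_{Q_x}F_{\rm B}\doteq0,\qquad E_{Q_x}F_{\rm B}^2\doteq v(x),\qquad E_gF_{\rm F}\doteq0,\qquad E_gF_{\rm F}^2\doteq E_gv.$$
*If $b=0$, then $v\ge\|M\|_F^2$ on $\mathcal B$.*

*Proof.* Let $s_i,s_{ij},\dots$ denote the derivatives of $w\mapsto NS(w/\sqrt N)$, evaluated at $w=\sqrt Nx$. By (11) these are the cumulants of $\sqrt Nz$, up to exponentially small errors. Summing over repeated indices, the usual formula for the variance of a quadratic polynomial gives the Bayesian assertions, with
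$$v=b_ib_js_{ij}+2b_iM_{jk}s_{ijk}+2M_{ij}M_{kl}s_{ik}s_{jl}+M_{ij}M_{kl}s_{ijkl}.\tag{14}$$

The nuclear norm of $M$ is at most $\sqrt p\,\|M\|_F$. The tensors $(s_{ijk})$ and $(s_{ijkl})$ have norms at most $C\varepsilon N^{-1/2}$ and $C\varepsilon N^{-1}$, and $\|H-I\|_{\rm op}\le C\varepsilon$. Together with (1), this proves both bounds on $v$.

In the same notation, $F_{\rm F}=b_is_i+M_{ij}(s_is_j-s_{ij})$. With derivatives now taken in $w$, (13) reads $E_g[s_j\Psi]\doteq E_g\partial_j\Psi$. Using it twice gives
$$E_g[F_{\rm F}\Psi]\doteq E_g[b_k\partial_k\Psi+M_{kl}\partial_k\partial_l\Psi]$$
for $\Psi=1$ and for $\Psi=F_{\rm F}$. The first choice gives the mean. For the second,
$$b_k\partial_kF_{\rm F}=b_ib_ks_{ik}+b_kM_{ij}(2s_{ik}s_j-s_{ijk}),$$
$$M_{kl}\partial_k\partial_lF_{\rm F}=b_iM_{kl}s_{ikl}+M_{ij}M_{kl}(2s_{ik}s_{jl}+2s_{ikl}s_j-s_{ijkl}).$$
By (13), $E_g[s_{ik}s_j]\doteq E_gs_{ijk}$ and $E_g[s_{ikl}s_j]\doteq E_gs_{ijkl}$. Adding the two expectations gives $E_gv$. □

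Let $\hat\theta$ be the posterior mean. For a nonrandom, nonzero, nonnegative definite matrix $M$, put
$$T(\vartheta)=(\vartheta-\hat\theta)\cdot M(\vartheta-\hat\theta),$$
and let $t_\alpha$ be the posterior $\alpha$-quantile of $T$. The choice $M=I$ gives the squared error loss of [4, 7, 11].

**Theorem 8.** *Assume (D), (B), (P) and (1). As $n/B^2\to\infty$,*
$$\sup_{\theta\in\Theta_2}\ \sup_M\ \sup_{0<\alpha<1}\ \big|P_\theta\{T(\theta)\le t_\alpha\}-\alpha\big|\to0.$$

*Proof.* It suffices to show that every sequence of problems has a subsequence along which the conclusion holds. Pass to local coordinates, rotate, and rescale $T$. We may then take $M=\operatorname{diag}(m_1\ge m_2\ge\cdots)$ with $\sum m_j^2=1$, setting $m_j=0$ for $j>p$.

By Propositions 5 and 6, we may condition on $|X|\le1$ and replace the posterior by $Q_X$. Up to negligible errors, the loss is then $D\cdot MD$ under the posterior, and $W\cdot MW$ at the true value $z=0$. We show that after subtraction of $\operatorname{tr}MH(X)$ these have the same continuous limit law.

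*Splitting the spectrum.* Pass to a subsequence along which $m_j\to m_j^\infty$ for each $j$. Let $l_\infty\in\{0,1,\dots,\infty\}$ be the number of positive limits. Choose integers $l_n\le\min(p,l_\infty)$, tending to $l_\infty$ so slowly that $\sum_{j\le l_n}(m_j-m_j^\infty)^2\to0$. Let $M'$ be $M$ with its first $l_n$ entries set to zero. Then $\|M'\|_{\rm op}\to0$. Put
$$U_{\rm F}=W\cdot M'W-\operatorname{tr}M'H(X),\qquad U_{\rm B}=D\cdot M'D-\operatorname{tr}M'H(X).$$
Along a further subsequence, all covariances under $P_g$ among $U_{\rm F}$ and the $W_j$ with $m_j^\infty>0$ converge. Let $(Z_0,Z_1,\dots)$ be a centered Gaussian family with these limiting covariances.

*Sampling limit.* Up to scaling, any fixed linear combination $F$ of $U_{\rm F}$ and finitely many $W_j$ has the form in Lemma 3, with $V=\nabla S$ and $\delta\to0$. Here we use that $N^{-1/2}\operatorname{tr}M'H$ is bounded, and that $E_g\nabla S\doteq0$. For fixed $t$, $\|e^{itF}\|_4\le e^{C|t|N\delta}$. So (12) transfers the characteristic function from $P_g$ to the law of $X$. Thus $(U_{\rm F},W_1,\dots)$ converges to $(Z_0,Z_1,\dots)$ in finite dimensional distributions.

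*Posterior limit.* Each function $v$ in Lemma 7 has $\operatorname{Var}_gv\le C/N$ by the Poincaré inequality. Hence $v(X)-E_gv\to0$ in probability, by (12). The posterior covariances of $(U_{\rm B},D_1,\dots)$ therefore converge in probability to those of $(Z_0,Z_1,\dots)$. In particular $H_{jj}(X)\to EZ_j^2$. Lemma 3, with $V(u)=u-E_hu$, now gives convergence in probability of the finite dimensional posterior laws to the same Gaussian limit.

*Recombining.* For fixed $l$, Lemma 7 and (12) bound the second moments of
$$\sum_{l<j\le l_n}m_j\{W_j^2-H_{jj}(X)\}\quad\text{and}\quad\sum_{l<j\le l_n}m_j\{D_j^2-H_{jj}(X)\}$$
by $C\sum_{j>l}(m_j^\infty)^2+o(1)$. Let $l$ increase to $l_\infty$. Both the sampling law of the centered loss and, in probability, its posterior law converge to the law of
$$\zeta=Z_0+\sum_jm_j^\infty(Z_j^2-EZ_j^2).$$

The variable $\zeta$ is not constant. If $l_\infty=0$, then $EZ_0^2\ge1$ by Lemma 7. Otherwise $\operatorname{Cov}(\zeta,Z_1^2)>0$. Diagonalization writes $\zeta$ as a sum of independent polynomials of degree at most two, each in one Gaussian variable. So it has a continuous distribution function $F_\zeta$.

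By Pólya's theorem, the posterior distribution function of the centered loss converges uniformly to $F_\zeta$, in probability. Its value at the true centered loss therefore converges in law to the uniform distribution on $(0,1)$. This proves the assertion. □

**Remark.** In [11, §3], shrinkage separates the sampling mean of the loss from its posterior mean by an amount that depends on $\theta$. Lemma 7 shows that under (P) the average separation vanishes at every $\theta\in\Theta_2$. The common centering $\operatorname{tr}MH(X)$ is random, but it is observed, and the credible radius moves with it.

## 5. Linear functionals

Let $\psi=a\cdot\theta$ with $a\ne0$. Write $\hat\psi$, $\hat s^2$ and $\psi_\alpha$ for its posterior mean, variance and $\alpha$-quantile. Rotate the local coordinates so that
$$a\cdot(\vartheta-\theta)=\sigma_{\rm I}(\theta)\sqrt Nz_1,\qquad\sigma_{\rm I}^2(\theta)=n^{-1}a\cdot I_\theta^{-1}a.$$
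Thus $\sigma_{\rm I}^2$ is the information bound. The variance that replaces it is
$$\sigma_n^2(\theta)=\sigma_{\rm I}^2(\theta)\,E_gH_{11}.$$

### *Coverage*

**Theorem 9.** *Assume (D), (B), (P) and (1). Let $\theta\in\Theta_2$ and $a\ne0$. On the event $|X|\le1$, which has $P_\theta$-probability at least $1-e^{-cN}$,*
$$\sup_t\big|\Pi\{a\cdot\vartheta\le\hat\psi+t\hat s\mid Y^n\}-\Phi(t)\big|\le CN^{-1/2}.\tag{15}$$
*Furthermore $E_\theta[(\hat s^2/\sigma_n^2-1)^2;\,|X|\le1]\le C/N$, and*
$$\sup_t\big|P_\theta\{\hat\psi-\psi\le t\hat s\}-\Phi(t)\big|\le CN^{-1/2}.\tag{16}$$
*Consequently, for an absolute constant $C_0$,*
$$\sup_{0<\alpha<1}|P_\theta\{\psi\le\psi_\alpha\}-\alpha|\le C_0B/\sqrt n.$$

*Proof.* By Proposition 5, on $|X|\le1$,
$$(\hat\psi-\psi)/\sigma_{\rm I}\doteq W_1,\qquad\hat s^2/\sigma_{\rm I}^2\doteq H_{11}(X)=1+O(\varepsilon).\tag{17}$$
Lemma 3 with $M=0$ controls the characteristic function of $D_1$ for $|t|\le c\sqrt N$. Esseen's smoothing inequality then gives (15). The assertion about $\hat s^2$ follows from $\operatorname{Var}_gH_{11}\le C/N$ and (12).

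For (16), put $F=\sqrt N\,\partial_1S/H_{11}^{1/2}$. By (13), $E_gW_1\doteq0$ and $E_gW_1^2\doteq E_gH_{11}$. By concentration, $E_gW_1^4\le C$. The Cauchy–Schwarz inequality therefore gives
$$E_gF=O(N^{-1/2}),\qquad\operatorname{Var}_gF=1+O(N^{-1/2}).$$
Apply Lemma 3 to $F$, and apply (12) to $\Psi=(e^{itF}-1)/t$. For $|t|\le c\sqrt N$, with $c$ small,
$$E_\theta[e^{itF(X)}\mid|X|\le1]=\exp\{itE_gF-\tfrac12t^2\operatorname{Var}_gF+O(|t|^3N^{-1/2})\}+O(|t|e^{-cN}).$$
Esseen's inequality and (17) give (16). The last statement follows from (15) and (16). □

### *Length*

We now show that no procedure, Bayesian or otherwise, improves uniformly on these intervals. The idea is to construct a second prior, which confines the nuisance parameters to a small set but has essentially the same marginal posterior for $\psi$.

**Theorem 10.** *Assume (D), (B), (P) and (1), and let $n/B^2\to\infty$. Take $\theta_0\in\Theta_3$, and put*
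$$\mathcal N=\{\theta:|I_{\theta_0}^{1/2}(\theta-\theta_0)|\le r/4\}.$$
*For every $t>0$ and every sequence of confidence intervals $\mathcal C$,*
$$\limsup\ \inf_{\theta\in\mathcal N}P_\theta\{\psi\in\mathcal C,\ \operatorname{length}(\mathcal C)\le2t\hat s\}\le2\Phi(t)-1.\tag{18}$$
*For every sequence of estimators $\tilde\psi$,*
$$\liminf\ \sup_{\theta\in\mathcal N}\ \frac{E_\theta(\tilde\psi-\psi)^2}{\sigma_n^2(\theta)}\ge1.\tag{19}$$

By Theorem 9, the interval $\hat\psi\pm t\hat s$ attains (18), and $(\hat\psi-\psi)/\sigma_n(\theta)$ converges to $N(0,1)$ uniformly.

*Proof.* Use local coordinates at $\theta_0$, so that the parameter of interest is $s=\sqrt Nz_1$. Since $\nabla^2k=I+O(\varepsilon)$, we have $\mathcal N\subset\Theta_2$.

*The second prior.* Let $J=\operatorname{diag}(1,\frac12,\dots,\frac12)$, and put $w=J^{-1/2}z$ and $y=J^{1/2}x$. As in (6), define
$$\tilde g(y)=g(J^{-1/2}y),\qquad e^{N\tilde q(w)}=Ee^{-N\tilde g(w+i\xi)},\qquad\tilde S(y)=y^2/2-\tilde g(y).$$
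Then $\tilde q$ is real and $\|\tilde q\|_{21}\le16\varepsilon$. On $|w|\le2$, consider the prior density
$$\varpi(w)\propto\exp N\{k(J^{1/2}w)-w^2/2+\tilde q(w)\}.$$
Its posterior density is proportional to $\exp N\{w\cdot y-w^2/2+\tilde q(w)\}$, which is log-concave.

For $|x|\le1$, this posterior has exponentially small mass outside $|w-y|\le1$. The calculation leading to (11) applies to it, with $\tilde S$ in place of $S$. Moreover
$$\partial_1\tilde S(y)=\partial_1S(x),\qquad\partial_1^2\tilde S(y)=H_{11}(x).$$
By Lemma 3, the posterior law of $s$ is thus asymptotically $N(W_1,H_{11})$, uniformly in $|x|\le1$.

Its density $\varpi(s\mid x)$ is log-concave, by Prékopa's theorem. Log-concave densities that converge weakly to a continuous density converge uniformly [5, Proposition 2]. Hence
$$\sup_{|x|\le1}\sup_s\Big|\varpi(s\mid x)-(2\pi H_{11})^{-1/2}e^{-(s-W_1)^2/(2H_{11})}\Big|\to0.\tag{20}$$

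*The marginal prior of $s$ is locally flat.* Let $m(s)$ be its density. Let $\varpi_s$ be the conditional prior given $s$, and let $\bar P_s$ be the corresponding mixture of sampling laws. Fix $\ell$, and take $|s|\le\ell$.

The log density of $\varpi_s$ is $-N\sum_{j\ge2}w_j^2/4+O(\varepsilon N)$, up to an additive constant. Therefore $\varpi_s(\mathcal N)\to1$.

Under any parameter in $\mathcal N$, Proposition 6, applied at that parameter, shows that $|X|\le1$ with probability tending to one. On this event, $W_1$ and $H_{11}(X)$ are, up to negligible errors, the posterior mean and variance of $s$ under (P). So Theorem 9 supplies a nonrandom $v_z\in[\frac13,3]$ such that $H_{11}(X)-v_z\to0$ in probability and $W_1-s$ is asymptotically $N(0,v_z)$. Both statements are uniform over $\mathcal N$.

By Bayes' formula and (20), on the event $\mathcal E=\{|X|\le1,\ |W_1|\le K\}$,
$$\frac{d\bar P_s}{d\bar P_0}=\frac{m(0)}{m(s)}\,\frac{\varpi(s\mid X)}{\varpi(0\mid X)}=\frac{m(0)}{m(s)}\Big[\exp\Big\{\frac{sW_1-s^2/2}{H_{11}}\Big\}+o(1)\Big].$$
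Integrate over $\mathcal E$ against $\bar P_0$ to get
$$\bar P_s(\mathcal E)=\frac{m(0)}{m(s)}\Big[\int P\{|N(s,v_z)|\le K\}\,\varpi_0(dz)+o(1)\Big],$$
where the integral is over $\mathcal N$. Let $N\to\infty$, and then $K\to\infty$. Both the left side and the bracket tend to one. Hence $m(s)/m(0)\to1$, uniformly for $|s|\le\ell$.

*Conclusion.* Condition the prior $\varpi$ on $|s|\le\ell$, and let $\ell\to\infty$ sufficiently slowly. The resulting prior concentrates on $\mathcal N$. Under it, $s/\ell$ is asymptotically uniform on $[-1,1]$ and $W_1-s$ is tight. So $|W_1|\le\ell-\sqrt\ell$ with probability tending to one.

On that event, and with $|X|\le1$, (20) shows that the posterior of $s$ is within $o(1)$ of $N(W_1,H_{11})$ in variation distance. No interval of length at most $2t\sqrt{H_{11}}$ can then have posterior probability above $2\Phi(t)-1+o(1)$. Averaging over the data bounds the prior average of the probability in (18), and hence its infimum.

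For (19), apply this bound on the prior average to $\mathcal C=\tilde\psi\pm t\hat s$. Since $\hat s/\sigma_n(\theta)\to1$, the average probability of $\{\theta\in\mathcal N,\ |\tilde\psi-\psi|>t\sigma_n(\theta)\}$ is at least $2\{1-\Phi(t)\}-o(1)$. Integrate against $2t\,dt$ and use Fatou's lemma. □

**Example.** The following family shows that standard priors fail, and that $\sigma_n^2$ can exceed the information bound. Observe $Y=(V,Z)$, where $V-1$ is exponential with rate $\lambda$ and
$$Z\mid V\sim N_{p-1}(Vb,VI).$$
The natural parameter is $(-\psi,b)$, with $\psi=\lambda+|b|^2/2$. Also
$$\det I_\theta=\lambda^{-2}(1+1/\lambda)^{p-1}.$$
Every standardized marginal has the form $u_0(E-1)+u_1\sqrt{V/E_\theta V}\,G_1$, with $u_0^2+u_1^2=1$. Here $E=\lambda(V-1)$ is standard exponential, $G_1$ is an independent standard normal variable, and $V/E_\theta V\le1+E$. So (B) holds everywhere with an absolute $B$. Put $\kappa=(p-1)/n$.

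*Standard priors.* Use the prior $(\det I_\theta)^\beta$ with $\beta\in\{0,\frac12,1\}$, and let the truth be $(\lambda,b)=(1,0)$. Under the posterior, $b\sim N(\bar Z/\bar V,I/(n\bar V))$. Independently, $\lambda$ has the log-concave density proportional to
$$\lambda^{n-\beta(p+1)}(1+\lambda)^{\beta(p-1)}e^{-n\lambda(\bar V-1)}.$$
Up to $O_P(n^{-1/2})$, therefore, $|b|^2/2=\kappa/2$ and $\lambda=\sqrt{1-\beta\kappa}$. The posterior of $\psi$ is displaced from the truth by
$$d=\sqrt{1-\beta\kappa}+\kappa/2-1=(1-\beta)\kappa/2-\beta^2\kappa^2/8+O(\kappa^3).$$
The coverage of equal-tailed intervals thus tends to zero when $p\gg n^{1/2}$ for the flat and Jeffreys priors. It tends to zero when $p\gg n^{3/4}$ for the prior $\det I_\theta$.

If $\kappa$ has a positive limit, Euclidean credible balls also have limiting coverage zero under all three priors. Their squared radius is $\kappa/2+o_P(1)$, while the squared error is $\kappa/2+d^2+o_P(1)$. So the second factor in (P) cannot be dropped from Theorem 8 or Theorem 9.

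*The variance.* Keep $\kappa$ bounded away from zero, and let $\Psi=|\bar Z-b\bar V|^2$. This is a quadratic form in $X$, so (13) and Proposition 6 give $E_g[W_1\Psi]\doteq0$. They also give $E_g[W_1\sqrt NX_1]\doteq1$. Apply Cauchy–Schwarz to $W_1$ and the residual of $\sqrt NX_1$ after regression on $\Psi$. We obtain
$$\frac{\sigma_n^2}{\sigma_{\rm I}^2}\ge\frac1{1-\varrho^2}-o(1),\qquad\varrho=\operatorname{Corr}_\theta(X_1,\Psi).$$
Now $X_1$ is proportional to $-\lambda^2(\bar V-E_\theta V)+b\cdot(\bar Z-b\bar V)/E_\theta V$, and $\Psi$ is distributed as $\bar V\chi^2_{p-1}/n$. A direct calculation gives
$$\varrho^2=\frac{\lambda^2}{\lambda^2+|b|^2/E_\theta V}\cdot\frac\kappa{\kappa+2(1+\lambda)^2}+o(1).$$
The variance ratio is thus at least $1+\kappa/8-o(1)$ at $(1,0)$. For large $n$ it is at least $1+\kappa/10$ throughout the small neighborhood $\mathcal N$ of that point. By Theorem 10, no prior can give intervals with uniformly correct coverage and the length prescribed by Fisher information.

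## 6. Related work

Cox [4] and Freedman [7] found the disagreement between posterior and sampling laws of squared error that is examined in [11]. For exponential families, Ghosal [8] proved posterior normality under conditions no weaker than $p^3/n\to0$. Panov and Spokoiny [19] give finite sample semiparametric versions. Katsevich [12] improved the dimension condition for the full posterior to $p^2/n\to0$, up to a model dependent factor which is bounded for log-concave families.

In the proportional regime, Sur and Candès [23] found bias and variance inflation for the maximum likelihood estimator in logistic regression. Sáenz and Sur [20] describe posterior marginals in generalized linear models, where the effect of the prior persists. The survey [15, §4.3] raises the comparison of Bayesian and frequentist procedures in this regime. Theorems 8–10 give coverage and optimality results there for a general class of families, without product or rotational structure. They do not cover regression with general designs or nonlinear functionals of $\theta$. We have not tried to find a useful value of $c_0$, or an efficient way to compute (P).

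The factor $\det I_\theta$ in (P) is Hartigan's asymptotically unbiased prior [9]. In fixed dimension it removes the leading bias of the posterior mean; see also [17, 21]. Choosing a prior through a uniform marginal law for the data goes back to Bayes, in Stigler's reading [22]. The formal calculation in the introduction combines Tweedie's formula [6] with the integration by parts identity of Hudson [10]. The variance inequality in the last example is of Bhattacharyya type.

The closest precedent for Proposition 2 is the work of Katsevich and Katsevich [13]. They use a fixed number $L$ of polynomial changes of variable, up to a constant, to expand real Laplace integrals when $p^{L+1}/n^L\to0$. Our proof uses that idea with a complex exponent and a number of steps growing with $n$, arranged as a Newton scheme on shrinking domains in the manner of Kolmogorov and Moser [18]. The solution of (4) is the semigroup solution of Stein's equation [2]. The passage from a zero-free region to a central limit theorem in Lemma 3 follows an approach developed in [14, 16].

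## References

[1] Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

[2] Barbour, A. D. (1990). Stein's method for diffusion approximations. *Probab. Theory Related Fields* **84** 297–322.

[3] Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* **163** 1–28.

[4] Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. *Ann. Statist.* **21** 903–923.

[5] Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.* **4** 254–270.

[6] Efron, B. (2011). Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* **106** 1602–1614.

[7] Freedman, D. (1999). On the Bernstein–von Mises theorem with infinite dimensional parameters. *Ann. Statist.* **27** 1119–1140.

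[8] Ghosal, S. (2000). Asymptotic normality of posterior distributions for exponential families when the number of parameters tends to infinity. *J. Multivariate Anal.* **74** 49–68.

[9] Hartigan, J. A. (1965). The asymptotically unbiased prior distribution. *Ann. Math. Statist.* **36** 1137–1152.

[10] Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. *Ann. Statist.* **6** 473–484.

[11] Johnstone, I. M. (2010). High dimensional Bernstein–von Mises: simple examples. *IMS Collections* **6** 87–98.

[12] Katsevich, Anya (2023). Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

[13] Katsevich, Alexander and Katsevich, Anya (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

[14] Lebowitz, J. L., Pittel, B., Ruelle, D. and Speer, E. R. (2016). Central limit theorems, Lee–Yang zeros, and graph-counting polynomials. *J. Combin. Theory Ser. A* **141** 147–183.

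[15] Maleki, A., Sen, S., Balakrishnan, S. et al. (2026). High-dimensional statistics: reflections on progress and open problems. arXiv:2605.05076.

[16] Michelen, M. and Sahasrabudhe, J. (2019). Central limit theorems and the geometry of polynomials. arXiv:1908.09020.

[17] Miyata, Y. and Yanagimoto, T. (2024). Priors for reducing asymptotic bias of the posterior mean. arXiv:2409.19673.

[18] Moser, J. (1966). A rapidly convergent iteration method and non-linear partial differential equations I. *Ann. Scuola Norm. Sup. Pisa* **20** 265–315.

[19] Panov, M. and Spokoiny, V. (2015). Finite sample Bernstein–von Mises theorem for semiparametric problems. *Bayesian Anal.* **10** 665–710.

[20] Sáenz, M. and Sur, P. (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

[21] Sakai, M., Matsuda, T. and Kubokawa, T. (2024). Priors for second-order unbiased Bayes estimators. arXiv:2412.19187.

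[22] Stigler, S. M. (1982). Thomas Bayes's Bayesian inference. *J. Roy. Statist. Soc. Ser. A* **145** 250–258.

[23] Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA* **116** 14516–14525.
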